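# How few knapsack facets are strong

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LP-relaxation gap of a facet of the master knapsack polytope of order $n$ is the worst factor lost by deleting that facet alone. We prove that, for fixed $\varepsilon\le 1/49$ and large $n$, the number of knapsack facets with gap at least $1+\varepsilon$ is $n^{\Theta(1/\sqrt\varepsilon)}$. On a subproblem with $l$ variables these facets have at most $C_\varepsilon\, l^{O(1/\sqrt\varepsilon)}$ projections, whatever the value of $n$. The gap of any given knapsack facet can be computed in polynomial time.

Chopra, Shim and Steffy bounded the gap of a family of $1/n$-facets with parameter $2\le q\le n/4$ by $1+q/n$. For $n\ge13$ we show that this gap is $1+\Theta(1/(n+q^2))$, and we find its exact value when $q\le n/46$. For their second family, again with $n\ge13$, we improve the bound for every $q$ and find the exact value when $q\le n/6$.

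## 1 Introduction

The *master knapsack problem* $K(n)$ asks for the maximum of a non-negative linear objective over the set

$$\Big\{t\in\mathbb Z^n_{\ge0}:\ \sum_{i=1}^n i\,t_i=n\Big\},$$

whose convex hull is $P(K(n))$. We assume $n\ge5$. A facet that does not come from a non-negativity constraint is a *knapsack facet*. We write it as $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$, and identify it with $\xi$. It is a *$1/k$-facet* if $k$ is the least positive integer for which every coefficient is $1/2$ or a multiple of $1/k$.

Put $lin=(1/n,2/n,\dots,n/n)$. The *LP-relaxation gap* of $\xi$ is the largest ratio, over non-negative objectives, of the optimum with $\xi$ deleted to the integer optimum. Worst-case comparisons of this kind go back to Goemans [7]. By Lemma 5.1 of Chopra, Shim and Steffy [4], the gap equals

$$\Gamma(\xi)=\max\{\xi t:\ t\ge0,\ lin\cdot t=1,\ \eta t\le1\text{ for all knapsack facets }\eta\ne\xi\}.$$

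Call $\xi$ *$\varepsilon$-strong* if $\Gamma(\xi)\ge1+\varepsilon$.

In [4], a shooting experiment singles out the $1/k$-facets with small $k$, and these are shown to have $O(l^{\lceil k/2\rceil})$ projections on $l$ variables. Theorems 5.2 and 5.3 of that paper bound the gaps of two families of $1/n$-facets of Aráoz et al. [3] by $1+q/n$ and $1+1/(n-q+1)$. The first family is judged likely to be strong. Shim, Chopra and Cao [11] showed that the 1-facets are the strongest, with worst case $3/2$, and studied the decline of strength as $k$ grows. The $1/k$-facets with $k$ dividing 6 or 8 were later characterized in [5]. These works select facets by their denominators. We count all $\varepsilon$-strong facets, with no assumption on their denominators.

In Section 2, we characterize the gap by a linear program of polynomial size. We deduce that every $1/k$-facet has gap at least $1+2^{-O(k)}$, uniformly in $n$.

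In Section 3, we prove the main structural result: an $\varepsilon$-strong facet is generated by $O(1/\sqrt\varepsilon)$ of its coefficients.

In Section 4, we conclude that the $\varepsilon$-strong facets have at most $C_\varepsilon\,l^{O(1/\sqrt\varepsilon)}$ projections, and that the order of this exponent is optimal. By comparison, the bound $O(l^{\lceil k/2\rceil})$ needs $k$ of order at least $1/\varepsilon$ to cover these facets.

In Section 5, we sharpen Theorems 5.2 and 5.3 of [4]. In particular, the first family has gap below $1+2/n$ for $n\ge13$, so it is asymptotically weak for every $q$. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2 Characterization of the gap

A *triple* is a multiset $T=\{i,j,h\}$ of positive integers with sum $n$. Write $e_T=e_i+e_j+e_h$ and $\eta(T)=\eta e_T$. Let $R$ be the polytope defined by

$$\eta_1\ge0,\qquad \eta_n=1,\qquad \eta_i+\eta_{n-i}=1\ \ (1\le i<n),\qquad \eta(T)\le1\ \text{ for all triples }T.$$

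Its members are non-negative, non-decreasing and superadditive. A *packing* is a vector $t\in\mathbb Z_{\ge0}^n$ of *size* $\sum i\,t_i\le n$. We also regard it as a multiset of indices. Every $\eta\in R$ satisfies $\eta t\le1$ for every packing $t$.

**Theorem 2.1 (Aráoz [2], Hunsaker [9])** *The knapsack facets are the vertices of the face $\eta_1=0$ of $R$.*

If $\eta\in R$ and $\lambda=n\eta_1$, then $\eta-\lambda\, lin$ is non-negative and superadditive, and equals $1-\lambda$ times a point of this face. Hence $lin$ is the only other vertex of $R$.

Let $\xi\in R$ have $\xi_1=0$, and put $\xi_0=0$. A triple is *tight* if $s_T=1-\xi(T)$ is zero, and *slack* otherwise. A packing $t$ is *tight* if $\xi t=1$. The *jump* at $x$ is $J_x=\xi_x-\xi_{x-1}$, and $x$ is a *step* if $J_x>0$. An index $2\le x<n$ is *irreducible* if $\xi_x>\xi_y+\xi_{x-y}$ for all $1\le y<x$. Every irreducible index is a step.

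Define

$$C(\xi)=\{p:\ p_1\le0,\ p_n=0,\ p_i+p_{n-i}=0\ (1\le i<n),\ p(T)\ge0\text{ for all tight }T\}.$$

These are the vectors $p$ with $\xi-\lambda p\in R$ for small $\lambda>0$. Thus $pt\ge0$ for $p\in C(\xi)$ and every tight packing $t$. Moreover, $\xi$ is a knapsack facet if and only if $C(\xi)\cap-C(\xi)=\{0\}$.

### 2.1 Certificates

A *certificate* for a knapsack facet $\xi$ is a vector $z\ge0$ with $(\xi-\eta)z\ge1$ for every vertex $\eta\neq\xi$ of $R$. Let $W(\xi)$ be the minimum of $\xi z$ over all certificates.

Angulo, Ahmed, Dey and Kaibel [1, Proposition 6] handle the deletion of a vertex by covering the remaining vertices with the faces that miss it. The next proof applies that observation to $R$.

**Theorem 2.2** *Every knapsack facet $\xi$ satisfies $W(\xi)>1$ and*

$$\Gamma(\xi)=1+\frac1{W(\xi)-1}.\tag{1}$$

*A vector $z\ge0$ is a certificate if and only if*

$$pz\ge -p(T)/s_T\quad\text{for all }p\in C(\xi)\text{ and all slack }T.\tag{2}$$

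*Consequently, $\Gamma(\xi)$ can be computed from $\xi$ in polynomial time.*

**Proof.** A facet is irredundant, so $\Gamma=\Gamma(\xi)>1$. If $t$ attains $\Gamma$, then $t/(\Gamma-1)$ is a certificate of value $\Gamma/(\Gamma-1)$. Conversely, a certificate $z$ has $\xi z\ge1+lin\cdot z>1$. The point $t=z/(\xi z-1)$ satisfies $lin\cdot t\le1$ and all other knapsack facets. Increasing $t_1$ makes $lin\cdot t=1$ and changes no facet value. This proves (1).

Assume (2), and let $\eta\ne\xi$ be a vertex. Some inequality of $R$ is tight at $\eta$ but not at $\xi$. Since $\xi_1=0$, it belongs to a triple $T$. Then $p=\xi-\eta\in C(\xi)$ has $-p(T)=s_T$, so $pz\ge1$.

Now let $z$ be a certificate and $0\ne p\in C(\xi)$. As $R$ is bounded, $g=\max_T(-p(T)/s_T)$ is positive, where $T$ runs over the slack triples. The point $\xi-p/g$ lies in a face of $R$ that misses $\xi$. It is therefore a convex combination of the other vertices, and $pz\ge g$.

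By Farkas' lemma, (2) says that each vector $z+e_T/s_T$ lies in the cone generated by $-e_1$, $\pm e_n$, the vectors $\pm(e_i+e_{n-i})$, and the vectors $e_{T'}$ with $T'$ tight. There are $O(n^2)$ triples, so $W(\xi)$ is the value of a linear program with $O(n^4)$ variables. □

Thus $\xi$ is $\varepsilon$-strong exactly when $W(\xi)\le1+1/\varepsilon$. A useful sufficient condition for (2) is:

$$z+e_T/s_T\text{ is a non-negative combination of tight packings for every slack }T.\tag{3}$$

**Lemma 2.3** *Let $z$ be a certificate for $\xi$.*

*(a) Suppose $\sigma\ge0$ satisfies $\sigma_n=1$, $\sigma_i+\sigma_{n-i}=1$, and $\sigma(T')\le1$ for all tight $T'$. Then, for every slack $T$,*

$$\sum_{i:\ \sigma_i\ne\xi_i}\xi_iz_i\ \ge\ 1+\frac{\sigma(T)-1}{s_T}.$$

*(b) If $x\ne n/2$ is irreducible, then $z_x\ge1/J_x$.*

*(c) Outside its first coordinate, $z$ equals a combination $\sum\lambda_t t$ of tight packings with $\lambda_t\ge0$ and $\sum\lambda_t=\xi z$.*

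**Proof.** For (a), take $p=\xi-\sigma$ in (2).

For (b), no tight triple contains $n-x$, so $p=e_x-e_{n-x}$ lies in $C(\xi)$. The triple $T=\{1,x-1,n-x\}$ has $s_T=J_x$ and $p(T)\le-1$.

For (c), the point $t=z/(\xi z)$ satisfies all knapsack facets and $lin\cdot t\le1$. After $t_1$ is increased, it lies on the facet $\xi t=1$ of $P(K(n))$. □

### 2.2 Facets with few steps

**Lemma 2.4** *Let $\xi\in R$ have $\xi_1=0$, and let $s_T\ge s>0$ for every slack $T$. Let $t^1,\dots,t^N$ be tight packings supported on the steps. Suppose that every real vector $P$ indexed by the steps satisfies $\|P\|_\infty\le\kappa\sum_r|Pt^r|$. Then $\xi$ is a knapsack facet and $W(\xi)\le3\kappa N/s$.*

**Proof.** Call a maximal interval on which $\xi$ is constant a *level*. Let $p\in C(\xi)$, and let $P$ be its restriction to the steps. If $\xi_i=\xi_{i+1}$, then $p_{i+1}\le p_i+p_1\le p_i$. So $p$ is non-increasing on each level, and non-positive on the level of value 0.

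If also $-p\in C(\xi)$, then every $Pt^r$ vanishes. Hence $P=0$ and $p=0$, which shows that $\xi$ is a facet.

In general, $-p_x=p_{n-x}\le\|P\|_\infty\le\kappa\sum_r pt^r$. Therefore $z=(3\kappa/s)\sum_r t^r$ satisfies (2). □

**Corollary 2.5** *Every $1/k$-facet, of any order $n$, has $W(\xi)\le2k(k+1)3^{k+1}$.*

**Proof.** There are $m\le k+1$ steps, and we may take $s=1/(2k)$. In each tight triple and each pair $\{i,n-i\}$, delete the indices of value 0 and replace every other index by the step that begins its level. This gives tight packings with at most three elements.

If $P$ vanishes on all these packings, extend it to be constant on levels and zero on the level of value 0. The extension lies in $C(\xi)\cap-C(\xi)$, so $P=0$. Thus $m$ of the packings are linearly independent. They have Euclidean norm at most 3, so Cramer's rule and Hadamard's inequality allow $\kappa=3^{m-1}$ with $N=m$. □

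## 3 Irreducible indices of strong facets

**Theorem 3.1** *A knapsack facet $\xi$ has at most $155\sqrt{W(\xi)}$ irreducible indices.*

Fix $\xi$ and write $W=W(\xi)$. Lemma 2.3(b) alone gives a bound of order $\sqrt W$ within each dyadic range of coefficient values. The difficulty is to add up the ranges without a loss. We show that many irreducible indices of small value force small jumps at larger values.

We use the sum theorem for the circle, due to Raikov and extended to tori by Macbeath [10]. If $A$ and $B$ are non-empty compact subsets of $\mathbb R/c\mathbb Z$, then their Lebesgue measures satisfy $|A+B|\ge\min\{c,|A|+|B|\}$. In particular, the $Q$-fold sum of $A$ is the whole circle when $Q|A|\ge c$. The device of working modulo the most efficient item comes from Gilmore and Gomory [6].

### 3.1 Small indices limit later jumps

**Lemma 3.2** *Let $0<\mu\le v/2$. Let $X$ be a set of $F\ge1$ irreducible indices $x\ne n/2$ with*

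$$v/2<\xi_x\le v,\qquad \mu<J_x\le2\mu,$$

*and let $Q\ge8v/(F\mu)$ be an integer. Then $J_y\le5Q\mu$ for every index $y$ such that*

$$5Qv\le\xi_y\le\frac{Fv}{64\mu W}.$$

**Proof.** Put $\tau=F/(2\mu W)$, so that the upper limit on $\xi_y$ is $\tau v/32$. We may assume that such a $y$ exists. Then $\tau\ge160Q$.

Choose $g\in X$ maximizing $\theta=\xi_g/g$, and define $\delta(i)=\theta i-\xi_i$. This function is subadditive and is non-negative on $X$. Since $\xi_i\ge\lfloor i/g\rfloor\xi_g$, we have $\delta(i)\le v$ for all $i$. Let $M$ be the least non-negative number with

$$\delta(i)\le M\quad\text{whenever } i\le n\text{ and }\theta i\ge3Qv.\tag{4}$$

Thus $M\le v$. We first prove that $M\le2Q\mu$.

*Step 1: many members of $X$ have small $\delta$.* Decompose an optimal certificate as in Lemma 2.3(c), so that $\sum\lambda_t=W$. By Lemma 2.3(b), $\sum_t\lambda_tt_x\ge1/(2\mu)$ for each $x\in X$.

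Call $t$ *heavy* if $\sum_{x\in X}t_x\ge\tau/4$. The other packings contribute at most $W\tau/4=F/(8\mu)$ in total to the coordinates in $X$. Hence there is a set $X'\subseteq X$ of at least $F/2$ indices, each of which receives at least $1/(4\mu)$ from heavy packings.

For a heavy $t$, put $b=\sum_{x\in X}xt_x$. We have $\xi_b=\sum_{x\in X}\xi_xt_x$, since otherwise merging these elements would give a packing of value above 1. Therefore

$$\theta b\ge\xi_b\ge\tau v/8\ge3Qv,\qquad 0\le\delta(b)=\sum_{x\in X}\delta(x)t_x\le M.\tag{5}$$

Summing over heavy packings with weights $\lambda_t$ gives

$$\sum_{x\in X'}\delta(x)\le4\mu WM=2FM/\tau.$$

So there is a set $X''\subseteq X'$ of at least $F/4$ indices with $\delta(x)\le\beta$, where $\beta=8M/\tau\le M/(20Q)$.

*Step 2: these members fill every large size accurately.* The intervals $[\xi_x,\xi_x+\mu]$ for $x\in X''$ are disjoint, because the jumps on $X$ exceed $\mu$. They lie in $[v/2,3v/2]$, which maps at most two-to-one to $\mathbb R/\xi_g\mathbb Z$. Their image has measure at least $F\mu/8\ge\xi_g/Q$, so its $Q$-fold sum is the whole circle.

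Let $i\le n$ satisfy $\theta i\ge3Qv$. There are then $x_1,\dots,x_Q\in X''$ and an integer $N$ such that

$$\theta i-Q\beta-Q\mu\ \le\ \sum_r\xi_{x_r}+N\xi_g\ \le\ \theta i-Q\beta.$$

The left side is at least $3Qv-v-Qv/2>Qv$, so $N\ge0$. The right inequality and $\delta(x_r)\le\beta$ give $\sum_r x_r+Ng\le i$. Superadditivity and the left inequality now give

$$\delta(i)\le Q\beta+Q\mu\le M/20+Q\mu.$$

It follows that $M\le2Q\mu$.

*Step 3: the jump at $y$.* Take $b$ as in (5). Since $\theta y\le\xi_y+v$,

$$\theta(b-y)\ge\tau v/8-\tau v/32-v\ge3Qv.$$

By (4) and (5), $\delta(y)\ge\delta(b)-\delta(b-y)\ge-M$. As $M\le v$ and $\theta\le v$, we obtain $\theta(y-1)\ge\xi_y-2v\ge3Qv$. Hence $\delta(y-1)\le M$.

Finally, the $F$ distinct positive integers $x\in X$ satisfy $\theta x\le2v$, so $\theta\le2v/F\le Q\mu/4$. Thus

$$J_y=\theta+\delta(y-1)-\delta(y)\le\theta+2M\le5Q\mu.\qquad\square$$

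### 3.2 Proof of Theorem 3.1

For integers $r,j\ge0$, let $X_{r,j}$ consist of the irreducible indices $x\ne n/2$ with

$$2^{-r-1}<\xi_x\le2^{-r},\qquad 2^{-r-j-1}<J_x\le2^{-r-j}.$$

These classes partition the irreducible indices other than $n/2$. The jumps in one class sum to at most $2^{-r}$, so $|X_{r,j}|\le2^{j+1}$. Let $j_0$ be the least integer with $4^{j_0}\ge W$.

By Lemma 2.3(b), each member of $X_{r,j}$ contributes at least $2^{j-1}$ to the value of a certificate. Hence the classes with $j\ge j_0$ contain at most $2\sqrt W$ indices altogether.

Fix $j=j_0-d$ with $d\ge1$. Define the *type* of a non-empty class $X_{r,j}$ as the least integer $i\ge0$ with $|X_{r,j}|\ge2^{j-i}$. A class of type $i$ has at most $2^{j-i+1}$ members.

For a type $i$ that occurs, take the class of that type with the largest $r$. Apply Lemma 3.2 to it with $v=2^{-r}$, $\mu=2^{-r-j-1}$ and $Q=2^{i+4}$. The upper limit in the lemma is at least $2^{-2d-i-5}$. Suppose that $y\in X_{r',j}$ with

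$$2d+i+5\le r'\le r-i-8.$$

Then $8Qv<\xi_y\le2^{-2d-i-5}$ and $J_y>16Q\mu$, contrary to the lemma. So at most $(2d+i+5)+(i+8)$ classes with this $j$ have type $i$.

The classes with $j<j_0$ therefore contain at most

$$\sum_{d\ge1}\sum_{i\ge0}2^{j_0-d-i+1}(2d+2i+13)=76\cdot2^{j_0}\le152\sqrt W$$

indices. Allowing for the index $n/2$, the total is at most $154\sqrt W+1\le155\sqrt W$. □

## 4 Enumeration of strong facets and their projections

A knapsack subproblem retains only the variables in a non-empty set $L\subseteq\{1,\dots,n\}$. The *projection* of $\xi$ on it is $(\xi_i)_{i\in L}$.

**Theorem 4.1** *Let $0<\varepsilon\le1$.*

*(a) On any set of $l$ variables, the $\varepsilon$-strong facets of $P(K(n))$ have at most*

$$(2/\varepsilon)^{O(1/\varepsilon)}\; l^{\,220/\sqrt\varepsilon}$$

*distinct projections. The implied constant is absolute.*

*(b) For fixed rational $\varepsilon$, the $\varepsilon$-strong facets can be listed in time $C_\varepsilon\,n^{O(1/\sqrt\varepsilon)}$.*

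*(c) If $\varepsilon\le1/49$ and $n$ is sufficiently large in terms of $\varepsilon$, there are at least $c_\varepsilon\, n^{\lfloor1/(7\sqrt\varepsilon)\rfloor}$ such facets, where $c_\varepsilon>0$.*

Taking $l=n$ in (a), we see that the exponents in (a) and (c) agree up to an absolute constant.

### 4.1 The upper bound

**Lemma 4.2** *The first step $a$ of a knapsack facet $\xi$ satisfies $n/a<8W(\xi)+8$.*

**Proof.** Write $W=W(\xi)$, and let $i+1<n/2$ be a step. For $x\le n/2$, put $\sigma_x=0$ if $x<i$ or $x=i+1$, and $\sigma_x=x/n$ otherwise. Extend this by $\sigma_{n-x}=1-\sigma_x$ and $\sigma_n=1$.

A triple with all entries at most $n/2$ has $\sigma(T)\le1$. For a triple $\{x,y,n-x-y\}$ with $x+y<n/2$, we need $\sigma_x+\sigma_y\le\sigma_{x+y}$. This can fail only for $T=\{1,i,n-i-1\}$, which is slack. That triple has $s_T=J_{i+1}$ and $\sigma(T)\ge1+i/n$. Lemma 2.3(a) gives $J_{i+1}\ge i/(nW)$.

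Every step in $[n/4+1,n/2)$ thus has jump at least $1/(4W)$, so there are at most $2W$ of them. The interval contains at least $n/4-2$ integers. Any $a$ consecutive indices include a step, since $\xi_{i+a}\ge\xi_i+\xi_a$. Hence $n/4-2<(2W+1)a$, and the claim follows from $a\ge2$. □

**Proof of Theorem 4.1(a) and (b).** Let $\xi$ be $\varepsilon$-strong, so that $W(\xi)\le2/\varepsilon$. Let $x=(x_1,\dots,x_f)$ list its irreducible indices, and let $v=(\xi_{x_1},\dots,\xi_{x_f})$. Theorem 3.1 gives $f\le220/\sqrt\varepsilon$. By Lemma 4.2, a packing of irreducible indices has at most $B=\lfloor16/\varepsilon+8\rfloor$ elements.

Every index above 1 that is not irreducible splits into two indices of the same total value. By induction and superadditivity,

$$\xi_i=\max\{vt:\ t\in\{0,\dots,B\}^f,\ xt\le i\}.\tag{6}$$

We claim that the tight packings supported on $x_1,\dots,x_f$ span $\mathbb R^f$. Suppose that $d\in\mathbb R^f$ vanishes on them. Choose a maximizer $t^i$ in (6) for each $i$, taking a unit vector when $i$ is irreducible, and put $p_i=dt^i$. The sum of the $t^i$ over a tight triple, over a pair $\{i,n-i\}$, or over $\{n\}$ is a tight packing. Also $t^1=0$. Hence $\pm p\in C(\xi)$, so $p=0$ and $d=0$.

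Thus $v$ is the unique solution of $f$ equations $vt=1$ with $t\in\{0,\dots,B\}^f$. This leaves at most $(B+1)^{f^2}$ possibilities for $v$.

Fix $f$ and $v$. By (6), the projection of $\xi$ on $L$ is determined by the region containing $x$ in the arrangement of hyperplanes

$$xt=i+\tfrac12\qquad(i\in L,\ \ 0\ne t\in\{0,\dots,B\}^f).$$

An arrangement of $h$ hyperplanes in $\mathbb R^f$ has at most $(h+1)^f$ regions. The number of projections is therefore at most

$$\sum_{f\le220/\sqrt\varepsilon}(B+1)^{f^2}\big(l(B+1)^f+1\big)^f,$$

which proves (a).

For (b), run through all choices of $f$, $v$ and $x$, and form the vector (6). Test whether it is a vertex of $R$ with first coordinate 0. If it is, compute its gap by Theorem 2.2. □

### 4.2 The lower bound

We use facets with nearly evenly spaced steps. The strength of regular $1/k$-facets is analyzed in [11]. The estimate needed here follows directly from Lemma 2.4.

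**Proof of Theorem 4.1(c).** Let $k=2\lfloor1/(7\sqrt\varepsilon)\rfloor$, and suppose that $D=(n+1)/(k+2)\ge5$. For $1\le u\le k/2$, choose an integer $a_u$ within $D/10$ of $(u+\frac12)D$, and put $a_{k+1-u}=n+1-a_u$. The same estimate then holds for all $u\le k$. Define

$$\xi_i=|\{u:a_u\le i\}|/k.$$

This gives at least $\lfloor D/5\rfloor^{k/2}$ distinct vectors. Each is non-decreasing and has $\xi_1=0$, $\xi_n=1$ and $\xi_i+\xi_{n-i}=1$. A triple of value above 1 would need three entries of positive value, and its sum would be at least $(k+1+\frac32-\frac3{10})D>n$. So $\xi\in R$.

The multisets

$$\{a_k\},\qquad\{a_u,a_{k-u}\}\ \ (1\le u<k),\qquad\{a_1,a_u,a_{k-1-u}\}\ \ (1\le u<k-1)$$

have size at most $(k+1.8)D\le n$. They are therefore $2k-2$ tight packings. Given $P\in\mathbb R^k$, denote its values on them by $\Delta_k$, $\Delta_u$ and $\Delta'_u$, and let $S$ be the sum of the absolute values of these numbers. We have

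$$P_{u+1}=P_u+P_1+\Delta_{u+1}-\Delta'_u\quad(1\le u<k-1),\qquad P_1+P_{k-1}=\Delta_1.$$

Hence $|P_u-uP_1|\le S$ for $u<k$, and $|kP_1|\le S$. Also $|P_k|\le S$.

Lemma 2.4 applies with $\kappa=2$ and $s=1/k$. It shows that $\xi$ is a facet with $W(\xi)\le12k^2\le1/\varepsilon$. □

## 5 Worst case analysis of $1/n$-facets

Throughout this section $n\ge13$. Both families below are knapsack facets by [3]. Since their coefficients are multiples of $1/n$, we write $z=ny$ and $\hat s_T=ns_T$. Condition (2) becomes

$$py\ge-p(T)/\hat s_T,\tag{7}$$

and the value of the certificate is $\sum_i(n\xi_i)y_i$.

We need some test vectors for Lemma 2.3(a). Let $\sigma^0_i$ be $0$, $1/2$ or $1$ according as $i<n/2$, $i=n/2$ or $i>n/2$. Modify it at two indices $h$ and $n-h$ as follows, and put $T^*=\{1,h,n-1-h\}$.

| vector | parity of $n$ | $h$ | $(\sigma_h,\sigma_{n-h})$ | $\sigma(T^*)$ | $\sigma(T)\le1$ if all entries of $T$ are at least |
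|---|---|---|---|---|---|
| $\sigma^A$ | odd | $(n-1)/2$ | $(1,0)$ | $2$ | $2$ |
| $\sigma^B$ | even | $n/2-2$ | $(1,0)$ | $2$ | $5$ |
| $\sigma^C$ | even | $n/2-2$ | $(1/2,1/2)$ | $3/2$ | $2$ |

To check the last column, note that two indices of positive weight sum to at least $n-1$ for $\sigma^A$, and to at least $n-4$ for $\sigma^B$. For $\sigma^C$, an index of weight 1 and another of positive weight sum to at least $n-1$. Three indices of weight $1/2$ sum to at least $3n/2-6>n$.

### 5.1 The first family

For $2\le q\le n/4$, let

$$\xi_i=\begin{cases}0&i<q,\\ i/n&q\le i\le n-q,\\ 1&i>n-q.\end{cases}$$

Call the indices in these three ranges *low*, *middle* and *high*. Put $H=n/2+1$ if $n$ is even and $q\le4$, and $H=n+1$ otherwise.

**Theorem 5.1** *For $n\ge13$ and $2\le q\le n/4$,*

$$\Gamma(\xi)\ \le\ 1+\left(\frac n{\lceil q/2\rceil}+\max\Big\{H,\frac{q(3q+1)}2\Big\}-1\right)^{-1},$$

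*with equality if $q\le n/46$. Throughout the range, $\Gamma(\xi)=1+\Theta(1/(n+q^2))$ with absolute constants.*

**Proof.** Put $c=\lceil q/2\rceil$, $U=q(3q+1)/2$ and $M=\max\{H,U\}$. By (1), it suffices to prove that $W(\xi)\ge n/c+M$, that equality holds for $n\ge46q$, and that $W(\xi)\le7n^2$ always.

A triple with a high entry has two low entries and is tight. For any other triple, $\hat s_T$ is the sum of its low entries.

*Step 1: the lower bound.* Let $y\ge0$ satisfy (7).

Put $p_i=-1$ and $p_{n-i}=1$ for $c\le i<q$, and $p_i=0$ elsewhere. Since $2c\ge q$, we have $p\in C(\xi)$. Using $T=\{c,q,n-q-c\}$, we find that the high coordinates of $y$ sum to at least $1/c$. They contribute at least $n/c$ to the value.

Apply Lemma 2.3(a) to $T^*$, which has $\hat s_{T^*}=1$. Use $\sigma^A$ for odd $n$, $\sigma^B$ for even $n$ with $q\ge5$, and $\sigma^C$ otherwise. These vectors agree with $\xi$ on the low and high indices. So the middle coordinates contribute at least $H$.

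Each $j$ with $q<j<2q$ is irreducible with jump $1/n$, so $y_j\ge1$. We need one more inequality.

- If $n>4q$, take $p=e_q+2e_{2q}-e_{n-q}-2e_{n-2q}$. The only tight triple containing a negative coordinate is $\{q,q,n-2q\}$, on which $p$ vanishes. With $T=\{1,2q-1,n-2q\}$, (7) gives $y_q+2y_{2q}\ge2$.
- If $n=4q$, then $q\ge4$. Take $p=e_q+e_{2q+1}-e_{3q}-e_{2q-1}$. The only tight triple containing a negative coordinate is $\{q,q+1,2q-1\}$, on which $p$ vanishes. With $T=\{1,2q-1,2q\}$, (7) gives $y_q+y_{2q+1}\ge1+y_{2q-1}\ge2$.

In both cases the middle coordinates contribute at least $2q+\sum_{q<j<2q}j=U$. Hence $W(\xi)\ge n/c+M$.

*Step 2: reduction to the middle indices.* For $p\in C(\xi)$ and $q\le i<n-q$, put $d_i=p_{i+1}-p_i$. Note that $d_i=d_{n-1-i}$. Let

$$D=\max\{p_q/q,\ \max_i d_i\}.$$

Suppose that $y\ge0$ is supported on the middle indices and

$$py\ge D\quad\text{for all }p\in C(\xi).\tag{8}$$

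We claim that $y+e_{n-q+1}/c$ satisfies (7), so that $W(\xi)\le n/c+\sum_j jy_j$.

Put $u=p_{n-q+1}=-p_{q-1}$. On the low indices, $-p$ is non-negative and superadditive. For low $j$, the integer $j\lfloor(q-1)/j\rfloor$ exceeds $(q-1)/2$, so it is at least $c$. Hence $-p_j\le ju/c$.

If $T=\{j,i,h\}$ has only $j$ low, then $-p_i-p_h=p_{i+j}-p_i\le jD$. If $T=\{j,j',h\}$ is slack with $j$ and $j'$ low, then $-p_h=p_{j+j'}\le(j+j')D$. In either case $-p(T)\le\hat s_T(D+u/c)$, which proves the claim.

*Step 3: equality for $n\ge46q$.* Let $G=\{q,\dots,2q-1\}$, and let $m=e_q+\sum_{j\in G}e_j$, a multiset of size $U$. Choose $y$ supported on $G$ with $\sum jy_j=M$, such that $y\ge2m$ if $H\ge2U$, and $y\ge m$ otherwise. We verify (8).

Given $p\in C(\xi)$, let $g\in G$ minimize $\rho=p_g/g$. Put $r_j=p_j-\rho j\ge0$ for $j\in G$. Then $r_g=0$ and

$$py=\rho M+ry.$$

For an integer $x\ge q$, let $r^*(x)$ be the least total $r$-value of a multiset from $G$ with sum $x$. A packing of middle indices with size $n$ is tight. Therefore

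$$p_x\le\rho x+r^*(x)\ \text{ for middle }x,\qquad \rho\ge-r^*(n)/n.\tag{9}$$

Subtracting copies of $g$ reduces any $x\ge q$ to some $x'\in[q,3q-2]$. Either $x'\in G$ or $x'-q\in G$. Hence

$$r^*(x)\le r(A)\le rm\quad\text{for some submultiset $A$ of $m$ with at most two elements.}\tag{10}$$

*Case $H\ge2U$.* Here $M=H$ and $ry\ge2rm$. If $H=n+1$, then (9) and (10) give

$$d_i=p_{i+1}+p_{n-i}\le\rho M+2rm\le py.$$

If $H=n/2+1$, we may assume $i\le n/2-1$ by symmetry. For $i=n/2-1$ we have $d_i=p_{n/2+1}\le\rho M+rm\le py$. For smaller $i$ we have $n-2i\ge4\ge q$, so $\{i,i,n-2i\}$ is tight. Then

$$d_i\le p_{i+1}+\tfrac12p_{n-2i}\le\rho M+\tfrac32rm\le py.$$

For both values of $H$ we have $M-1\le n$, and so

$$py-p_q/q=\rho(M-1)+ry-r_q/q\ge-r^*(n)+rm\ge0.$$

*Case $H<2U$.* Since $n\ge46q$, this forces $H=n+1$ and $q\ge16$. Let $A$ be any submultiset of $m$ with at most two elements, and put $E=\sum_{j\in G\setminus A}r_j$. Then $ry\ge r(A)+E$.

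Let $s$ be an integer with $|s-(3q-1)|\le\lfloor q/2\rfloor$. At least $q/2$ ordered pairs from $G$ have sum $s$, and at most four of them meet $A$. Each index occurs at most twice among these pairs. Averaging over the pairs that avoid $A$ gives $r^*(s)\le4E/(q-8)$.

The sums of two such $s$ cover at least $2q-1\ge g$ consecutive integers, all below $7q$. Adding copies of $g$, we obtain

$$r^*(x)\le\frac{8E}{q-8}\qquad\text{for all }x\ge7q.\tag{11}$$

Also, since $q\ge16$,

$$\frac{M-1}n\le\max\Big\{1,\frac{3q+1}{92}\Big\}\le\frac{q-8}8.$$

Write $d_i=p_a+p_b$ with $a+b=n+1$ and $a\le b$, so that $b\ge7q$. Choose $A$ for $a$ by (10). Then (9) and (11) give

$$py-d_i\ \ge\ \rho(M-n-1)+E-r^*(b)\ \ge\ E-\frac{M-1}n\cdot\frac{8E}{q-8}\ \ge\ 0.$$

With $A=\{q\}$, the same estimates give $py-p_q/q\ge\rho(M-1)+E\ge0$. This proves (8).

*Step 4: a bound for every $q$.* Let $y^0$ be the sum of the vectors $e_T$ over the tight triples

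$$\{q,q,n-2q\},\qquad\{i+1,q,n-i-q-1\},\qquad\{i,q+1,n-i-q-1\},$$

where $q\le i\le n-2q-1$. There are at most $2n$ of them, so $\sum jy^0_j\le2n^2$.

Put $S=py^0$, a sum of non-negative terms. The values of $p$ on the last two triples differ by $d_i-d_q$. Since $n\ge4q$, for each $q\le i<n-q$ either $i$ or $n-1-i$ is in the range above. Hence $|d_i-d_q|\le S$ for all $i$, and $\sum_i|d_i-d_q|\le2S$.

With $\beta=p_q-qd_q$, it follows that $|p_x-\beta-xd_q|\le2S$ for all middle $x$. From $0\le2p_q-p_{2q}\le S$ we get $|\beta|\le3S$. From $p_q+p_{n-q}=0$ we then get $|d_q|\le8S/n$. So $d_i\le2S$ and $p_q/q\le3S/q+8S/n\le3S$. Thus $3y^0$ satisfies (8), and $W(\xi)\le n+6n^2\le7n^2$. □

For example, when $q=\lfloor n/4\rfloor$ the bound in [4] tends to $5/4$, whereas the gap is $1+\Theta(n^{-2})$.

### 5.2 The second family

Let $q\ge2$ be even, with $q\le n/2$ for even $n$ and $q\le(n-2)/3$ for odd $n$. Now call an index $j$ *low* if it is odd and less than $q$, and in that case call $n-j$ *high*. All other indices are *neutral*. The facet is given by $n\xi_i=i-1$ for low $i$, $n\xi_i=i+1$ for high $i$, and $n\xi_i=i$ for neutral $i$. An odd parameter $q$ would give the same vector as $q-1$.

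**Theorem 5.2** *For $n\ge13$, every facet of this family has $\Gamma(\xi)\le1+1/n$. If also $q\le n/6$, then*

$$\Gamma(\xi)=\begin{cases}1+\dfrac1{2n}&n\text{ odd},\\[2mm] 1+\dfrac2{3n}&n\text{ even}.\end{cases}$$

**Proof.** In a triple with a high entry, the other entries are a low index and an even index below $q$. Such a triple is tight. For any other triple, $\hat s_T$ is the number of low entries.

Let $\sigma$ be 1 on low indices, 0 on high indices, and equal to $\sigma^0$ on neutral indices. Lemma 2.3(a) with $T=\{1,1,n-2\}$ gives $W(\xi)\ge n+1$. This is the first claim.

Let $n\ge6q$. Replace $\sigma^0$ by $\sigma^A$ for odd $n$ and by $\sigma^C$ for even $n$. Now $\sigma(T^*)$ is $3$ or $5/2$, respectively. So $W(\xi)\ge W^*$, where $W^*=2n+1$ for odd $n$ and $W^*=3n/2+1$ for even $n$.

For the reverse inequality, put $b=q+1$, the least odd neutral index. Let $y$ be supported on three indices, with

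$$(y_2,\ y_b,\ y_{n-q+1})=\begin{cases}((n-q-3)/2,\ 2,\ 1)&n\text{ odd},\\ (n/4-1,\ 1,\ 1)&n\text{ even}.\end{cases}$$

Its value is $W^*$. By (3), it suffices to write $y+e_T/\hat s_T$ as a non-negative combination of tight packings for each slack $T$. Note that $\hat s_T\le2$.

Square brackets will denote a multiset completed with copies of 2 to size exactly $n$. For each low entry $j$ of $T$, use the tight packing $[n-q+1,j]$ with weight $1/\hat s_T$. Denote the neutral entries of $T$ by $u$ and $v$, or by $u$ if there is only one. Add the following packings.

| $n$ | $\hat s_T$ | condition | packings |
|---|---|---|---|
| odd | 2 | | $\frac12[u]+\frac12[b]+\frac12[b,b,b]$ |
| odd | 1 | $u,v$ even | $[u,b]+[v,b]$ |
| odd | 1 | $u\ge v$, both odd | $[u]+[v,b,b]$ |
| even | 2 | | $\frac12[u]+\frac12[b,b]$ |
| even | 1 | $v>n/2$ | $[v,b]+\frac12[u,u]$ |
| even | 1 | $u,v\le n/2$ | $\frac12[u,u]+\frac12[v,v]+\frac12[b,b]$ |
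| even | 1 | $u>n/2,\ v+b\le n/2$ | $[u]+\frac12[v,v,b,b]$ |
| even | 1 | $u>n/2,\ v+b>n/2$ | $\frac12[u]+\frac12[u,b,b]+\frac12[v,v]$ |

In the last four rows, $u$ is the even entry and $v$ is the odd one.

Each listed multiset has the parity of $n$, so it remains to check that it fits. For $[u,b]$ and $[v,b]$, the complement of $u$ or $v$ is odd and neutral, hence at least $b$. In the first row, $3b\le n$. In the third row, $v+2b\le(n-1)/2+2q+2\le n$. In the last row, $n-u$ is even and $n-u\ge v+1\ge n/2-q+1\ge2q+1$, so $n-u\ge2b$. The other cases are immediate. All these packings consist of neutral indices, so they are tight.

The resulting combination agrees with $y+e_T/\hat s_T$ outside coordinate 2. Its total weight is $(W^*-1)/n+1/\hat s_T$, which equals $\xi(y+e_T/\hat s_T)$. Since $\xi_2>0$, it agrees in coordinate 2 as well. Hence $W(\xi)=W^*$. □

## 6 Remarks

**Lifted facets.** Suppose $n+1=(k+1)d$ with $d\ge2$ and $k\ge3$, and let $\xi_i=\lfloor i/d\rfloor/k$. This is a $1/k$-facet, by Lemma 2.4 applied to the packings consisting of $jd$ and $k-j$ copies of $d$, for $1\le j\le k$. It comes from Gomory's homomorphic lifting [8], and such facets are hit frequently in the experiment of [4].

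The remainders modulo $d$ in a triple sum to $d-1$ or $2d-1$, so every slack triple has $s_T=1/k$. Complete each entry of a slack triple to a tight packing with copies of $d$. This takes $2k+1$ copies in all, so $z=k(2k+1)e_d$ satisfies (3). Therefore $\Gamma(\xi)\ge1+1/(2k)$.

For small $\varepsilon$ and suitable $n$, the denominator $\lfloor1/(2\varepsilon)\rfloor$ thus occurs among the $\varepsilon$-strong facets. A count through the bound $O(l^{\lceil k/2\rceil})$ then has an exponent of order at least $1/\varepsilon$, compared with $1/\sqrt\varepsilon$ in Theorem 4.1.

**Scope.** As in [4], the gap measures the deletion of a single facet. Theorem 4.1 does not assert that all the weak facets can be deleted together at small cost. The exact formulas of Section 5 are proved only for $q\le n/46$ and $q\le n/6$, respectively. We have not tried to optimize the numerical constants.

## 7 Conclusion

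A knapsack facet with gap at least $1+\varepsilon$ is generated by $O(1/\sqrt\varepsilon)$ irreducible coefficients. For fixed small $\varepsilon$ and large $n$, there are $n^{\Theta(1/\sqrt\varepsilon)}$ such facets, and the number of their projections on a subproblem is bounded independently of $n$. Every $1/k$-facet with bounded $k$ has a gap bounded away from 1. Both families of $1/n$-facets of Aráoz et al. are asymptotically weak, including the one that the shooting experiment favors at small orders.
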